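\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Acc}{\mathbf{Acc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{Relax and Refute: From Refutation to Learning\\ with Almost No Loss in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

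\begin{abstract}
A refuter for a class of functions tells a correctly labeled list of $m$ instances from a randomly labeled one. Refuters can be converted into PAC learners, but the known conversions use about $m^3$ examples. We give a polynomial-time conversion that uses about $m^{1+\alpha}$ examples, for any fixed $\alpha>0$. Efficient learning and efficient refutation therefore have the same sample complexity exponent.

For hereditary refuters the overhead is polylogarithmic. In particular, every partial concept class of VC dimension $d$ can be learned to error $\eps$ from $\tilde O(d/\eps)$ examples, with polynomially many calls to an oracle that only reports whether a sample is realizable. This answers a question of Daskalakis and Golowich, whose bound is cubic in $d$.

Both conversions treat the refuter's answer as the terminal value of a relaxation, and evaluate the relaxation by random playout. The playout is then localized in a way that is nearly independent of a typical single label.
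\end{abstract}

\section{Introduction}

This paper concerns the number of examples needed by a computationally efficient learner. When computation is free, this number is determined by the sample size at which the class stops fitting random labels. An efficient learner may need many more examples. The usual way of proving so, due to Daniely, Linial and Shalev-Shwartz \cite{DLS13,DLS14}, is to turn a learner into a \emph{refuter}, an efficient test that separates correct labels from random ones. Vadhan \cite{Vadhan17} proved the converse, and agnostic analogues appear in \cite{KL18,LRZ26}. The two directions are far apart quantitatively. A learner gives a refuter with a constant factor more examples. A refuter with $m$ examples gives, by a hybrid argument, a predictor with advantage of order $1/m$, and boosting this predictor takes $\tilde O(m^3)$ examples. The gaps between statistical and computational sample complexity are often polynomial themselves \cite{DLS13}, so a cubic loss leaves their size undetermined.

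The same loss appears in the work of Daskalakis and Golowich \cite{DG24}, where the learner can only ask whether a given sample is realizable. They obtain the first oracle-efficient learner for the partial concept classes of \cite{AHHM21}. Its sample size is $\tilde O(d^3)$ for VC dimension $d$, and they ask whether a polynomial price must be paid for such a weak oracle. Oracle models for the online version of the problem are studied in \cite{AHR25,Wu26}.

We show that the cubic loss is avoidable in both settings. An arbitrary refuter with $m$ examples yields a polynomial-time learner with $O(m^{1+\alpha})$ examples at constant accuracy, for every fixed $\alpha>0$. A yes/no realizability oracle yields one with $O(d\log d)$ examples for error $1/4$, and $\tilde O(d/\eps)$ examples for error $\eps$.

The starting point is the method of Rakhlin, Shamir and Sridharan \cite{RSS12}, which has roots in \cite{Cover65,CBS11}. One replaces the unknown future labels by coin flips and calls the expected terminal payoff a \emph{relaxation}. One then proves a one-step admissibility inequality, and reads predictions off the differences of the relaxation, which are computed by \emph{random playout}. In \cite{RSS12} the payoff is the loss of the best comparator, which changes little with any one label. Here the payoff is a single bit. Its differences are still reliable, but they may all be concentrated on a handful of instances. We therefore \emph{localize} the playout to the instances about which it has not yet said anything. (The localization in \cite{RSS12} shrinks the comparator class, whereas ours shrinks the set of instances.) The main difficulty is that the localized set depends on the labels we want to predict, and most of the work goes into making this dependence small.

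Several tools are borrowed. We measure dependence on a label by the average leave-one-out KL stability of Feldman and Steinke \cite{FS18}, and we bound it by the entropy argument of Impagliazzo, Moore and Russell \cite{IMR14}. The patterns of Section~\ref{sec:local} are scored as in the method of spread approximation \cite{ALWZ21,KZ24}, and are selected by a form of the exponential mechanism \cite{MT07}.

Section~\ref{sec:results} defines the problem, states the results, and reduces them to weak learning. Section~\ref{sec:hered} treats hereditary refuters, for which a single relaxation suffices. Section~\ref{sec:rel} extracts reliable evidence from an arbitrary refuter, and Section~\ref{sec:local} localizes this evidence. All proofs are in the Appendix.

\paragraph{Notation:} We write $[n]=\{1,\ldots,n\}$ and $(a)_+=\max\{a,0\}$. A sample is a finite multiset of pairs in $\X\times\{\pm1\}$, and $+$ denotes union of multisets. For a list $v$ of instances, $(v,\epsilon)$ is the sample obtained by attaching independent uniform signs. A $p$-subset of a set retains each element independently with probability $p$. A partial labeling $w$ is a map from a set $\dom(w)\subseteq[n]$ to $\{\pm1\}$, and $|w|=|\dom(w)|$. The restriction of $y\in\{\pm1\}^n$ to $A$ is $y_A$. Running time counts oracle calls, coin flips and arithmetic operations. As in \cite{DG24}, a hypothesis may call the oracle, and our time bounds also cover its evaluation.

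\section{Refutation and the Sample Complexity of Learning}
\label{sec:results}

Let $\F\subseteq\{-1,+1,*\}^{\X}$, where $*$ means ``undefined''. Ordinary (total) classes are those in which $*$ never occurs. A sample is \emph{realizable} if some $f\in\F$ agrees with all of its labels. A distribution on $\X\times\{\pm1\}$ is realizable if every finite i.i.d.\ sample from it is almost surely realizable. The VC dimension of $\F$ is the largest size of a set of instances on which every labeling is realizable. An algorithm \emph{$(\eps,\delta)$-learns} $\F$ if, for every realizable distribution, it returns with probability at least $1-\delta$ a hypothesis $h:\X\to\{\pm1\}$ of error at most $\eps$.

A \emph{refuter with $m$ examples} is a randomized procedure that accepts or rejects a list of $m$ labeled instances, such that
\begin{enumerate}
\item every realizable list is accepted with probability at least $2/3$;
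\item for every $v\in\X^m$, the list $(v,\epsilon)$ is accepted with probability at most $1/3$.
\end{enumerate}
This is the random-right-hand-side refutation of \cite{Vadhan17}, written in terms of examples. Our learners have no access to $\F$ other than through the refuter.

\begin{theorem}
\label{thm:general}
Fix $\alpha\in(0,1]$. Given a refuter with $m$ examples, one can $(\eps,\delta)$-learn $\F$ from
$$
O_\alpha\left(\frac{m^{1+\alpha}\log^2(2/\eps)+\log(2/\delta)}{\eps}\right)
$$
examples, in time $O_\alpha(m^{O(1/\alpha)})\cdot\mathrm{poly}(1/\eps,\log(2/\delta))$.
\end{theorem}

Consider a family of classes indexed by a size parameter $s$, with instances of length $\mathrm{poly}(s)$. Its \emph{learning exponent} is the infimum of the numbers $c$ for which a $\mathrm{poly}(s)$-time learner attains expected error $1/20$ from $O(s^c)$ examples, under every realizable distribution. Its \emph{refutation exponent} is the infimum of the numbers $c$ for which it has a $\mathrm{poly}(s)$-time refuter with $O(s^c)$ examples.

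\begin{corollary}
\label{cor:exponent}
For every such family, the learning exponent equals the refutation exponent.
\end{corollary}

A refuter that searches exhaustively for a contradiction in some proof system will still find it after more examples are added. Accordingly, a \emph{hereditary refuter with $m$ examples} is a map $\Acc$ from samples of any size to $\{0,1\}$ which equals $1$ on realizable samples and satisfies
\begin{align}
\label{eq:hered}
\Acc(S+S')\le\Acc(S)\quad\text{for all }S,S', \qquad\qquad \En\,\Acc((v,\epsilon))\le 1/2\quad\text{for all }v\in\X^m .
\end{align}

\begin{theorem}
\label{thm:hered}
Given a hereditary refuter with $m$ examples, one can $(\eps,\delta)$-learn $\F$ from
$$
O\left(\frac{m\log(2m)\log^2(2m/\eps)+\log(2/\delta)}{\eps}\right)
$$
examples, in time $\mathrm{poly}(m,1/\eps,\log(2/\delta))$.
\end{theorem}

Two oracles are considered in \cite{DG24}. The \emph{weak consistency oracle} reports whether a sample is realizable. The \emph{weak ERM oracle} reports $\mathrm{opt}(S)$, the least number of errors that a member of $\F$ makes on $S$, with $*$ counted as an error. In the agnostic setting the benchmark is $\mathrm{err}(\F)=\sup_N \En[\mathrm{opt}(S_N)]/N$, where $S_N$ is an i.i.d.\ sample of size $N$. This sequence is nondecreasing, so the supremum is the limit used in \cite{AHHM21,DG24}.

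\begin{corollary}
\label{cor:oracle}
Let $\F$ be a partial concept class of VC dimension $d\ge1$, and put $B=d\log^3(2d/\eps)+\log(2/\delta)$. With a weak consistency oracle, $\F$ can be $(\eps,\delta)$-learned from $O(B/\eps)$ examples. With a weak ERM oracle and under an arbitrary distribution, error $\mathrm{err}(\F)+\eps$ can be attained with probability $1-\delta$ from $O(B/\eps^2)$ examples. In both cases the running time is polynomial in the sample size.
\end{corollary}

Up to logarithmic factors, these sample sizes are necessary even for a learner that knows $\F$ and has unlimited time \cite{AHHM21}. Hence the weak oracles carry no polynomial price.

\begin{remark}
If the class is total and the oracle is exact, a realizable labeling can be extended to unlabeled instances one at a time, which imitates a consistent learner. For a partial class the extension may get stuck, and for an inexact refuter an accepted labeling need not come from $\F$. Our algorithms do not use such extensions.
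\end{remark}

\paragraph{Example: Repeated Instances} The usual hybrid argument uses the guarantees of the refuter only on i.i.d.\ samples. No argument of this kind can prove Theorem~\ref{thm:general}. Let $\F$ contain all functions on a domain of size $s$, and reject a sample when some instance occurs with both labels. By the birthday bound, this test has both properties of a refuter on $O(\sqrt s)$ i.i.d.\ draws from any distribution. Yet learning takes $\Omega(s)$ examples. We must therefore use the fact that a refuter works on \emph{every} list of instances.

An \emph{$(n,\gamma)$-weak learner} is a randomized rule that receives $n$ i.i.d.\ examples and the instance $x$ of a fresh example $(x,y)$, and outputs $\hat y\in\{\pm1\}$ with $\En[\hat y y]\ge\gamma$. This is required for every finitely supported realizable distribution. The next lemma is the standard combination of boosting and sample compression \cite{Freund95,LW86}.

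\begin{lemma}
\label{lem:boost}
Given an $(n,\gamma)$-weak learner, put $a=2n/\gamma^2$. One can $(\eps,\delta)$-learn $\F$ from $N=O\big((a\log^2(a/\eps)+\log(2/\delta))/\eps\big)$ examples, with $\mathrm{poly}(N)$ calls to the weak learner.
\end{lemma}

It remains to construct weak learners whose advantage $\gamma$ does not depend on $m$.

\section{Relaxations and Hereditary Refuters}
\label{sec:hered}

Let $S$ be a realizable sample, which we call the \emph{pool}. Draw $p$ uniformly from $[0,1/2]$ and let $A$ be a $p$-subset of $S$. For a list $v$ of unlabeled instances, define the relaxation
$$
\Rel_S(v)=\En\,\Acc\big(A+(v,\epsilon)\big).
$$
The subset $A$ plays the role of the past and $(v,\epsilon)$ that of the random future. The drop caused by one more example is
$$
D_S(v;x,b)=\En\left[\Acc\big(A+(v,\epsilon)\big)-\Acc\big(A+(v,\epsilon)+(x,b)\big)\right]\in[0,1].
$$
Its average over the two labels is
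\begin{align}
\label{eq:step}
\bar D_S(v;x)=\tfrac12\big(D_S(v;x,+1)+D_S(v;x,-1)\big)=\Rel_S(v)-\Rel_S(v+x).
\end{align}
We predict the label that causes the smaller drop. This is useful at $x$ only if $\bar D_S(v;x)$ is not negligible, so we build $v$ out of instances at which it is negligible. The relaxation starts at $1$ and is at most $1/2$ once $|v|\ge m$, so we soon run out of such instances.

\begin{algorithm}[h]
\caption{Localized Playout}
\label{alg:hered}
\begin{algorithmic}
\STATE Parameters: $T=100m$, $\tau=1/(200T)$
\STATE Input: pool $S$ of $n-1$ examples, further instances $x'_1,\ldots,x'_T$, test instance $x$
\STATE Set $v=\emptyset$ and draw $t$ uniformly from $[T]$
\FOR{$s=1$ to $t-1$}
\STATE Append $x'_s$ to $v$ with probability $\tau/\big(2\tau+\bar D_S(v;x'_s)\big)$
\ENDFOR
\STATE Predict a label $b$ minimizing $D_S(v;x,b)$
\end{algorithmic}
\end{algorithm}

In the next two lemmas all inputs are i.i.d.\ from a realizable distribution, $y$ is the label of $x$, and $v$ is the final list.

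\begin{lemma}
\label{lem:large}
$\Prob\big(\bar D_S(v;x)\le2\tau\big)\le 2/25$.
\end{lemma}

For a fixed $v$, the drops caused by true labels are of order $1/n$ on average, because their sum over the pool is bounded. The list $v$ is not fixed, since it depends on the pool. However, each of the $T$ decisions has total sensitivity $O(\log m)$, and this is shared among all members of the pool.

\begin{lemma}
\label{lem:small}
With $\Lambda_0=\ln(1+1/(2\tau))$,
$$\Prob\big(D_S(v;x,y)>\tau\big)\le \frac{2}{\tau n}+\sqrt{\frac{T\Lambda_0}{n}}\ .$$
\end{lemma}

\begin{proposition}
\label{prop:hered}
For a suitable $n=O(m\log(2m))$, and with each drop estimated from $O(m^4)$ playouts, Algorithm~\ref{alg:hered} errs with probability at most $1/4$. It is thus an $(O(m\log(2m)),1/2)$-weak learner.
\end{proposition}

\section{Relaxations for General Refuters}
\label{sec:rel}

For a general refuter, a correctly labeled example may raise the probability of acceptance. Drops of opposite signs can then cancel, and their sum no longer controls their size. We remove the cancellation by admitting an example into the past only if it lowers the relaxation.

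Extend the refuter to samples of any size as follows. A sample with fewer than $m$ examples is accepted. Otherwise the refuter is run on $m$ of the examples, drawn without replacement in random order. Let $\Acc(S)\in[0,1]$ be the probability of acceptance. Then $\Acc(S)\ge2/3$ for realizable $S$, and $\En\,\Acc((v,\epsilon))\le1/3$ whenever $|v|\ge m$.

From now on, fix instances $x_1,\ldots,x_n$ and a rate $\rho\in(0,1)$. For a sample $H$ and a set $V\subseteq[n]$, define
\begin{align}
\label{eq:rel}
\Rel(H\mid V)=\En\,\Acc\big(H+\{(x_j,\epsilon_j):j\in V'\}\big),\qquad V'\text{ a $\rho$-subset of }V .
\end{align}

\begin{algorithm}[h]
\caption{Pass over a Partial Labeling $w$}
\label{alg:pass}
\begin{algorithmic}
\STATE Set $H=\emptyset$
\FOR{$i\in\dom(w)$ in increasing order}
\STATE Let $V=\{j\in\dom(w):j>i\}$, \ $M_*=\Rel(H\mid V)$, \ $M_b=\Rel(H+(x_i,b)\mid V)$ for $b=\pm1$
\STATE Compute estimates $\hat M_*,\hat M_{+1},\hat M_{-1}$, each an average of $(40n)^2$ fresh playouts
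\STATE Set $d_i(b)=(\hat M_*-\hat M_b)_+$ for $b=\pm1$
\STATE Read $w_i$, and add $(x_i,w_i)$ to $H$ if $d_i(w_i)>0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We regard $d_i(b)$ as evidence \emph{against} the label $b$. The following inequality takes the place of admissibility. It charges evidence against the true label in full, while evidence against a random label is credited only at rate $\rho$.

\begin{lemma}
\label{lem:admissible}
Let $H$ and $H'$ be the retained samples before and after round $i$ of Algorithm~\ref{alg:pass}. Conditionally on the earlier rounds,
$$
\En\big[d_i(w_i)+\Rel(H'\mid V)\big]\ \le\ \Rel(H\mid V\cup\{i\})+\frac\rho2\,\En\big[d_i(+1)+d_i(-1)\big]+\frac1{40n}\ .
$$
\end{lemma}

For any partial labeling $w$, realizable or not, and $i\notin\dom(w)$, let $e(w;i,b)\in[0,1]$ be the expectation of $d_i(b)$ in a pass over $w$ extended to $i$. The label given to $i$ is irrelevant, since it is read after $d_i$ is computed. For $y\in\{\pm1\}^n$, $p\in(0,1)$ and $i\in U\subseteq[n]$, put
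$$
\bar e_U(i,b)=\En\, e(y_A;i,b),\qquad A\text{ a $p$-subset of }U\setminus\{i\}.
$$

\begin{corollary}
\label{cor:evidence}
Suppose $(x_i,y_i)_{i\le n}$ is realizable and $p\rho n\ge80m$. Then for every $U$ with $|U|\ge n/2$,
$$
\sum_{i\in U}\bar e_U(i,y_i)+\frac1{4p}\ \le\ \frac\rho2\sum_{i\in U}\sum_{b=\pm1}\bar e_U(i,b).
$$
\end{corollary}

Thus every large set $U$ carries some evidence, and almost all of it is directed against wrong labels.

\section{Localized Patterns and the General Algorithm}
\label{sec:local}

Since the evidence may sit on very few indices, we would like to remove these indices from $U$ and repeat. Done naively, this leaks the labels.

\paragraph{Example: Paired Instances} Suppose that the instances come in pairs, and that the evidence only expresses the fact that no pair is labeled $(+1,-1)$. Pairs labeled $(+1,+1)$ or $(-1,-1)$ produce evidence, and pairs labeled $(-1,+1)$ do not. After the removals, every intact pair is labeled $(-1,+1)$. Later rounds can then appear to predict well merely by reading the labels off the set $U$. The remedy is to remove the pair whatever its labels are. More generally, we search over all labelings of the few indices on which the evidence depends strongly.

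Fix an integer $k\ge1$ and set
\begin{align}
\label{eq:params}
\begin{aligned}
&\kappa=\frac{2^{-k}}{8(k+1)},\qquad q=\lceil k\log_2(2n)\rceil,\qquad \Lambda=\ln(n+1),\qquad R=\frac{128\,q^2\Lambda^3}{\kappa^2},\\
&\lambda=(2n)^{1/(k+1)},\qquad p=\frac1{R\lambda},\qquad \rho=2^{-k-2}R^{-k}.
\end{aligned}
\end{align}
We take $n$ large enough that $p\rho n\ge 80m$. Since $R=O_k(\log^5 n)$, this holds for some
\begin{align}
\label{eq:n}
n=O_k\left(m^{1+1/k}\log^{5(k+1)^2/k}(2m)\right).
\end{align}

A \emph{pattern} in $U$ is a triple $\pi=(i,b,c)$, where $i\in U$, $b\in\{\pm1\}$, and $c$ is a partial labeling of $U\setminus\{i\}$ with $|c|\le k$. We also view $\pi$ as the partial labeling that extends $c$ by $\pi_i=b$. We say that $y$ \emph{matches} $\pi$ if they agree on $\dom(\pi)$. The score of a pattern is
\begin{align}
\label{eq:score}
\sigma(\pi)=\lambda^{-|c|}\,\Phi(\pi),\qquad \Phi(\pi)=\frac1n+\En\,e(c\cup y_A;i,b),\qquad A\text{ a $p$-subset of }U\setminus\dom(\pi).
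\end{align}
An index is worth including in $c$ when it multiplies the evidence by more than $\lambda$. The score of $\pi$ does not involve the true labels on $\dom(\pi)$. Define
\begin{align}
\label{eq:law}
Z(i,b)=\Big(\sum_c\sigma(i,b,c)^q\Big)^{1/q},\qquad W(i,b,c)=\frac{\sigma(i,b,c)^q}{Z(i,b)^{q-1}},\qquad P_U(\pi)=\frac{W(\pi)}{\sum_{i,b}Z(i,b)} .
\end{align}
Under $P_U$, the pair $(i,b)$ is drawn in proportion to $Z(i,b)$, and $c$ is then a soft maximizer of the score.

\begin{lemma}
\label{lem:match}
If $(x_i,y_i)_{i\le n}$ is realizable and $|U|\ge n/2$, then $y$ matches $\pi\sim P_U$ with probability at most $2^{-k-2}$.
\end{lemma}

Random labels would match any given pattern with probability at least $2^{-k-1}$, so the pattern is informative. To predict $y_j$ we must draw it without reading $y_j$. Let $P^j_U$ be defined by \eqref{eq:score} and \eqref{eq:law} on the same set of patterns, but with $A$ a $p$-subset of $U\setminus(\dom(\pi)\cup\{j\})$. The index $j$ may still belong to the pattern.

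\begin{lemma}
\label{lem:stable}
For every $y$ and every nonempty $U$, \ $\sum_{j=1}^n\KL(P_U\,\|\,P^j_U)\le 64\,q^2\Lambda^3/R=\kappa^2/2$.
\end{lemma}

The reason is that an index outside a nearly maximal pattern cannot raise its evidence by much more than $\lambda$, and this index is present in $A$ only with probability $p\ll1/\lambda$. The total sensitivity of one draw is therefore a small constant, and we can afford a number of draws proportional to $n$.

\begin{algorithm}[h]
\caption{Localized Pattern Algorithm}
\label{alg:general}
\begin{algorithmic}
\STATE Input: instances $x_1,\ldots,x_n$, an index $j$, and the labels $y_i$ for $i\ne j$
\STATE Set $U=[n]$ and $L=\lfloor n/(2k+2)\rfloor$
\FOR{$t=1$ to $L$}
\STATE Draw $\pi^t\sim P^j_U$ and remove $\dom(\pi^t)$ from $U$
\ENDFOR
\IF{$j$ is the $\ell$-th smallest index of some $\pi^t$, and $y$ agrees with $\pi^t$ on its $\ell-1$ smaller indices}
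\STATE $g_j=-2^{\ell-1-k}\,\pi^t_j$
\ELSE
\STATE $g_j=0$
\ENDIF
\STATE Predict $\hat y_j\in\{\pm1\}$ with mean $g_j$
\end{algorithmic}
\end{algorithm}

The last step bets against the pattern and doubles the stake after each loss. Up to scaling, it is Cover's forecaster \cite{Cover65} for the event that the pattern is not matched.

\begin{proposition}
\label{prop:general}
For fixed $k$, Algorithm~\ref{alg:general} can be implemented with estimated scores in time $O_k(n^{k+O(1)})$ so that, for every realizable list $(x_i,y_i)_{i\le n}$,
$$\frac1n\sum_{j=1}^n\En[\hat y_jy_j]\ge\frac\kappa4\ .$$
Placing the test instance at a uniformly random position gives an $(n-1,\kappa/4)$-weak learner.
\end{proposition}

\begin{remark}
The degree of the running time grows with $k$ because all patterns are enumerated. We do not know whether the polylogarithmic overhead of Theorem~\ref{thm:hered} can be attained in polynomial time for arbitrary refuters.
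\end{remark}

\newpage
\appendix

\section{PROOFS}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:general} and~\ref{thm:hered}}]
For Theorem~\ref{thm:general}, take $k=\lceil2/\alpha\rceil$ and apply Lemma~\ref{lem:boost} to the weak learner of Proposition~\ref{prop:general}. Its advantage depends only on $\alpha$. By \eqref{eq:n}, its sample size is $O_\alpha(m^{1+\alpha/2})$ times a power of $\log(2m)$, and all powers of $\log(2m)$ are absorbed by a further factor $m^{\alpha/2}$. For Theorem~\ref{thm:hered}, apply Lemma~\ref{lem:boost} to the weak learner of Proposition~\ref{prop:hered}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exponent}}]
Theorem~\ref{thm:general}, with $\eps=\delta=1/40$ and $\alpha$ arbitrarily small, shows that the learning exponent is at most the refutation exponent.

The other direction is known \cite{DLS14,Vadhan17}, and we recall the argument. Let a learner have expected error at most $1/20$ from $n\ge1$ examples. Given $m=12n$ examples, train it on $n$ of them drawn with replacement, and accept if the hypothesis errs on at most $m/5$ of the $m$ examples. A realizable list is rejected with probability at most $1/4$, by Markov's inequality. If the labels are random, at least $11m/12$ of them are independent of the hypothesis. The number of errors on these has conditional mean at least $11m/24\ge m/5+m/4$ and variance at most $m/4$. By Chebyshev's inequality, the list is accepted with probability at most $4/m\le1/3$.
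\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:boost}}]
Let $J=\lfloor 8\gamma^{-2}\ln N\rfloor+1$. Before looking at the data, draw a $J\times N^2$ array of independent seeds for the weak learner. A seed and $n$ examples determine a function $\X\to\{\pm1\}$.

In round $t\le J$, give the example $(x_i,y_i)$ the weight $\exp(-\frac\gamma2y_i\sum_{s<t}h_s(x_i))$. The normalized weights form a finitely supported realizable distribution. For each seed in row $t$, draw $n$ examples from this distribution. Let $h_t$ be the first resulting function whose weighted correlation with the labels is at least $\gamma/2$. The correlation is at most $1$ and has mean at least $\gamma$, so each trial succeeds with probability at least $\gamma/2$. For $N$ as in the statement, with a large enough constant, some round fails with probability at most $J(1-\gamma/2)^{N^2}\le Ne^{-N}\le\delta/2$.

By Hoeffding's lemma, a successful round multiplies the total weight by at most $e^{-\gamma^2/4+\gamma^2/8}$. After $J$ rounds the total weight is below $1$, so the majority vote of $h_1,\ldots,h_J$ is correct on the whole sample.

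Condition on the array. The vote is described by $Jn$ indices of examples and $J$ indices of seeds, so there are at most $N^{J(n+2)}$ descriptions. The hypothesis with a fixed description is independent of the examples that the description does not name, and there are at least $N-Jn\ge N/2$ of these. Hence some consistent vote has error above $\eps$ with probability at most $N^{J(n+2)}e^{-\eps N/2}$. Since $J(n+2)\ln N=O(a\ln^2N)$, this is at most $\delta/2$ for the stated $N$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:oracle}}]
Let $m=2d+1$. The realizable labelings of any $m$ instances form a subset of $\{\pm1\}^m$ of VC dimension at most $d$. By the Sauer--Shelah lemma, there are at most $\sum_{i\le d}\binom{m}{i}=2^{m-1}$ of them. The weak consistency oracle therefore satisfies \eqref{eq:hered}, and Theorem~\ref{thm:hered} gives the first claim.

For the second claim we use the reduction of \cite{DMY16}, as is done in \cite{AHHM21,DG24}. Go through the sample $S$ of size $N$ once, deleting an example whenever this lowers $\mathrm{opt}$ of the current sample. Each deletion lowers it by exactly one. The remainder is realizable: if an optimal function for the remainder erred on some example, the same function would show that this example should have been deleted. Thus exactly $\mathrm{opt}(S)$ examples are deleted.

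The claim is trivial if $\mathrm{opt}(S)=N$ and the concentration bound below holds, so assume that the remainder is nonempty. Run the boosting procedure above on it, with the weak learner of Proposition~\ref{prop:hered}. The vote makes at most $\mathrm{opt}(S)$ errors on $S$. By Hoeffding's inequality and the same union bound over descriptions, with probability at least $1-\delta/4$ its error is at most
$$\frac{\mathrm{opt}(S)}N+O\left(\sqrt{\frac{d\log(2d)\log^2N+\log(2/\delta)}{N}}\right).$$
By McDiarmid's inequality, $\mathrm{opt}(S)/N\le\mathrm{err}(\F)+O(\sqrt{\log(2/\delta)/N})$ with probability at least $1-\delta/4$. Taking $N$ to be a large multiple of $B/\eps^2$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:large}}]
Let the loop run for all $T$ steps, producing a list $v^T$, and let $\psi_s$ be the probability of appending at step $s$. We have $\Rel_S(\emptyset)=1$, and the relaxation never increases. By \eqref{eq:step}, its expected decrease at step $s$ is $\En[\psi_s\bar D_S(v;x'_s)]\le\tau$. By \eqref{eq:hered}, $|v^T|\ge m$ forces $\Rel_S(v^T)\le1/2$. Markov's inequality gives $\Prob(|v^T|\ge m)\le2T\tau=1/100$. Therefore
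$$\sum_{s=1}^T\En\psi_s=\En|v^T|\le m+\frac{T}{100}=\frac T{50}.$$
The test instance has the same joint law with $(S,v)$ as $x'_t$ does, and $\bar D_S(v;x'_t)\le2\tau$ implies $\psi_t\ge1/4$. The probability in question is thus at most $4\,\En\psi_t\le4/50$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:small}}]
Write $S^+=S+(x,y)=\{(x_j,y_j):j\in[n]\}$, and let $S^j$ be $S^+$ without its $j$-th example. Fix $S^+$, $t$ and $x'_1,\ldots,x'_T$. Let $P$ and $P^j$ be the laws of the decisions made by the loop with pools $S^+$ and $S^j$, respectively. Let $E_j$ be the set of decision sequences whose list $v$ satisfies $D_{S^j}(v;x_j,y_j)>\tau$. By exchangeability, it suffices to bound $\frac1n\sum_jP^j(E_j)$.

\paragraph{A fixed list} Fix $v$, and let $\phi(p)=\En\,\Acc(A+(v,\epsilon))$ for a $p$-subset $A$ of $S^+$. By the Margulis--Russo formula, $-\phi'(p)$ is the sum over $j$ of the expected drop caused by adding $(x_j,y_j)$ to a $p$-subset of $S^j$. Averaging over $p\in[0,1/2]$ gives
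$$\sum_{j=1}^nD_{S^j}(v;x_j,y_j)=2\big(\phi(0)-\phi(1/2)\big)\le2 .$$
The terms are nonnegative, so at most $2/\tau$ of them exceed $\tau$. Hence $\sum_jP(E_j)\le2/\tau$.

\paragraph{One decision} Fix the current list $v$ and the candidate $x'$. Write $\Phi=2\tau+\bar D_{S^+}(v;x')=\En\,G(A)$, where $G$ takes values in $[2\tau,1+2\tau]$. Let $Q$ be the law of $(p,A)$ reweighted by $G/\Phi$. Its relative entropy with respect to the original law is at most $\Lambda_0$. Given $p$, conditioning on $j\notin A$ makes $A$ a $p$-subset of $S^j$. Therefore
$$
r_j:=\frac{2\tau+\bar D_{S^j}(v;x')}{\Phi}=\En_Q\frac{\ind{j\notin A}}{1-p}=1+\En_Q\,\xi_j,\qquad \xi_j=\frac{p-\ind{j\in A}}{1-p}.
$$
Under the original law and given $p$, the $\xi_j$ are independent and centered, and each lies in an interval of length at most $2$. So $\En\,e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for every $u\in\mathbb R^n$. The variational formula for relative entropy gives $\En_Q\langle u,\xi\rangle\le\Lambda_0+\|u\|^2/2$. Taking $u_j=r_j-1$, we obtain $\sum_j(r_j-1)^2\le2\Lambda_0$.

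The probabilities of appending are $\psi=\tau/\Phi$ under $P$ and $\psi^j=\psi/r_j\le1/2$ under $P^j$. Write $\kl$ for the relative entropy of two Bernoulli laws. Bounding it by the $\chi^2$ divergence,
$$\kl(\psi\,\|\,\psi^j)\le\frac{(\psi-\psi^j)^2}{\psi^j(1-\psi^j)}=\frac{\psi^j}{1-\psi^j}(r_j-1)^2\le(r_j-1)^2 .$$

\paragraph{All decisions} The chain rule now gives $\sum_j\KL(P\,\|\,P^j)\le2T\Lambda_0$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_jP^j(E_j)\le\frac1n\sum_jP(E_j)+\sqrt{\frac{1}{2n}\sum_j\KL(P\,\|\,P^j)}\le\frac2{\tau n}+\sqrt{\frac{T\Lambda_0}n}\ .\qedhere$$
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:hered}}]
Take $n=\lceil\max\{100/\tau,\,2500\,T\Lambda_0\}\rceil=O(m\log(2m))$. By Lemmas~\ref{lem:large} and~\ref{lem:small}, with probability at least $1-0.08-0.04$ we have both $\bar D_S(v;x)>2\tau$ and $D_S(v;x,y)\le\tau$. In that case $D_S(v;x,-y)-D_S(v;x,y)>2\tau$.

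A playout gives an unbiased $\{0,1\}$-valued estimate of a drop with two oracle calls. An average of $(25T/\tau)^2=O(m^4)$ playouts has expected absolute error at most $\tau/(25T)$. The map $a\mapsto\tau/(2\tau+a)$ is $1/(4\tau)$-Lipschitz on $[0,\infty)$. Hence the exact and the estimated loops can be coupled so that they differ with probability at most $T\cdot\frac1{100T}=0.01$. By Markov's inequality, the errors of the two final estimates sum to $2\tau$ or more with probability at most $0.01$. The probability of a wrong prediction is at most $0.14$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:admissible}}]
In the playout for $\Rel(H\mid V\cup\{i\})$, the index $i$ is absent with probability $1-\rho$ and otherwise has a uniform label. The estimates are unbiased, so $M_*-M_b\le\En\,d_i(b)$. Therefore
$$\Rel(H\mid V\cup\{i\})=M_*-\frac\rho2\sum_{b=\pm1}(M_*-M_b)\ge M_*-\frac\rho2\sum_{b=\pm1}\En\,d_i(b).$$
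On the other hand, with $b=w_i$,
$$\Rel(H'\mid V)=M_*-(M_*-M_b)\ind{d_i(b)>0}\le M_*-d_i(b)+|\hat M_*-M_*|+|\hat M_b-M_b|.$$
Each of the last two terms has expectation at most $1/(80n)$. Combining the two displays proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:evidence}}]
Let $A$ be a $p$-subset of $U$, and sum Lemma~\ref{lem:admissible} over the pass on $y_A$. The relaxations telescope. The final one equals $\Acc(H)$ for a realizable $H$, and so is at least $2/3$. Thus
$$\En\sum_{i\in A}\Big[\frac\rho2\big(d_i(+1)+d_i(-1)\big)-d_i(y_i)\Big]\ge\frac23-\En\,\Rel(\emptyset\mid A)-\frac1{40}.$$
The number of examples in the playout for $\En\,\Rel(\emptyset\mid A)$ is binomial with mean $\mu=p\rho|U|\ge40m$. By Chebyshev's inequality, it is less than $m$ with probability at most $\mu/(\mu-m)^2\le1/36$. Hence $\En\,\Rel(\emptyset\mid A)\le1/3+1/36$, and the right-hand side is at least $1/4$. Finally, $\En[\ind{i\in A}\,d_i(b)]=p\,\bar e_U(i,b)$. Dividing by $p$ gives the claim.
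\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:match}}]
For given $(i,b)$ there are at most $(2n)^k\le2^q$ choices of $c$. Suppose $y$ matches $\pi=(i,b,c)$, so that $b=y_i$. A $p$-subset of $U\setminus\{i\}$ contains $\dom(c)$ with probability $p^{|c|}$. Since evidence is nonnegative, $\bar e_U(i,y_i)\ge p^{|c|}(\Phi(\pi)-1/n)$. Using $p\lambda=1/R$, we get
$$\sigma(\pi)\le\frac1n+R^k\,\bar e_U(i,y_i).$$
Let $\sum'$ run over the matched patterns with first coordinate $i$. As $Z(i,y_i)^q\ge\sum'\sigma^q$,
$$\sum\nolimits'W\le\Big(\sum\nolimits'\sigma^q\Big)^{1/q}\le2\Big(\frac1n+R^k\,\bar e_U(i,y_i)\Big).$$
The matched patterns therefore have total weight at most $2R^k\big(1+\sum_i\bar e_U(i,y_i)\big)$.

The empty $c$ shows that $Z(i,b)\ge\bar e_U(i,b)$. By Corollary~\ref{cor:evidence} and $p\le1/4$,
$$\sum_{i,b}Z(i,b)\ge\frac2\rho\Big(1+\sum_i\bar e_U(i,y_i)\Big).$$
The ratio of the two weights is at most $\rho R^k=2^{-k-2}$.
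\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stable}}]
Let $\Phi^j,Z^j,W^j$ be the quantities that define $P^j_U$, and put $r_j(\pi)=\Phi^j(\pi)/\Phi(\pi)$. Then $r_j(\pi)=1$ unless $j\in U\setminus\dom(\pi)$.

\paragraph{One pattern} Fix $\pi=(i,b,c)$, and write $\sigma=\sigma(\pi)$ and $Z=Z(i,b)$. We have $\Phi(\pi)=\En\,G(A)$, where $G(A)=1/n+e(c\cup y_A;i,b)\in[1/n,1+1/n]$. Let $Q$ be the law of $A$ reweighted by $G/\Phi(\pi)$, and let $\theta_j=Q(j\in A)$ for $j\in U\setminus\dom(\pi)$. The density of $Q$ is at most $n+1$, and the original law is a product. By superadditivity of relative entropy,
\begin{align}
\label{eq:entropy}
\sum_j\kl(\theta_j\,\|\,p)\le\Lambda .
\end{align}
Let $\pi+j$ be obtained by extending $c$ with the label $y_j$ at $j$. Define its score by \eqref{eq:score}, even when $|c|=k$. Conditioning on whether $j\in A$ gives
$$\theta_j=\frac{p\,\Phi(\pi+j)}{\Phi(\pi)}=\frac{\sigma(\pi+j)}{R\,\sigma},\qquad r_j=\frac{1-\theta_j}{1-p}.$$
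We claim that $\sigma(\pi+j)\le Z$. If $|c|<k$, this score is one of the terms in the definition of $Z$. If $|c|=k$, it is at most $2\lambda^{-k-1}=1/n\le Z$. Also $p\le1/R$ and $\sigma\le Z$. Hence $\max\{\theta_j,p\}\le Z/(R\sigma)$.

Now use the inequality $\kl(\theta\,\|\,p)\ge(\theta-p)^2/(2\max\{\theta,p\})$, together with \eqref{eq:entropy} and $p\le1/2$:
$$\sum_j(r_j-1)^2=\sum_j\frac{(\theta_j-p)^2}{(1-p)^2}\le\frac{8\Lambda Z}{R\sigma}.$$
The range of $G$ implies $r_j\ge1/(n+1)$. For such $r$ we have $|\ln r|\le2\Lambda|r-1|$, because $\ln r/(r-1)$ is decreasing. Consequently,
\begin{align}
\label{eq:onepattern}
\sum_j\ln^2r_j(\pi)\le\frac{32\Lambda^3}{R}\cdot\frac{Z(i,b)}{\sigma(\pi)} .
\end{align}

\paragraph{One index} Fix $j$. The ratio of the normalizing constants of $P^j_U$ and $P_U$ is $\En_{P_U}[W^j/W]$. Since $\ln a\le a-1$,
$$\KL(P_U\,\|\,P_U^j)\le\En_{P_U}\Big[\ln\frac W{W^j}+\frac{W^j}W-1\Big].$$
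Condition on $(i,b)$, so that $c$ has the law $\nu(c)=(\sigma/Z)^q$. Put $s=Z^j/Z$. Then $s^q=\En_\nu r_j^q$ and $W^j/W=r_j^q/s^{q-1}$, so the conditional expectation equals
$$-q\,\En_\nu\ln r_j+(q-1)\ln s+s-1 .$$
Since $(q-1)\ln s+s-1\le q(s-1)\le s^q-1$, this is at most $\En_\nu[r_j^q-1-q\ln r_j]$. We have $q\ln r_j\le-q\ln(1-p)\le2qp\le1$, and $e^u-1-u\le u^2$ for all $u\le1$. Therefore
\begin{align}
\label{eq:oneindex}
\KL(P_U\,\|\,P_U^j)\le q^2\,\En_{P_U}\ln^2r_j .
\end{align}

\paragraph{Summing over the indices} There are at most $2^q$ choices of $c$, so H\"older's inequality gives
$$\En_\nu\frac Z\sigma=\sum_c\Big(\frac\sigma Z\Big)^{q-1}\le(2^q)^{1/q}\Big(\sum_c\Big(\frac\sigma Z\Big)^{q}\Big)^{(q-1)/q}=2 .$$
Summing \eqref{eq:oneindex} over $j$ and applying \eqref{eq:onepattern} yields the bound $64\,q^2\Lambda^3/R$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:general}}]
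Let $P^j$ be the law of $(\pi^1,\ldots,\pi^L)$ in Algorithm~\ref{alg:general} with exact scores. Let $P$ be its law when every draw is made from $P_U$ instead of $P_U^j$. The law $P$ uses all the labels and serves only for the analysis. For fixed $y$, each $g_j$ is a function of $(\pi^1,\ldots,\pi^L)$ that does not involve $y_j$. It is well defined because the patterns have disjoint domains, and $|g_j|\le1$ because $\ell\le k+1$.

\paragraph{With all labels} Consider the sum of $g_jy_j$ over $j\in\dom(\pi^t)$. If the first disagreement of $y$ with $\pi^t$ occurs at its $\ell$-th index, this sum equals
$$2^{-k}\big(2^{\ell-1}-(2^{\ell-1}-1)\big)=2^{-k}.$$
If $y$ matches $\pi^t$, the sum is at least $-2^{-k}(2^{k+1}-1)=2^{-k}-2$. Before every draw $|U|\ge n/2$, so Lemma~\ref{lem:match} applies. The condition $p\rho n\ge80m$ ensures $n\ge2k+2$, and hence $L\ge n/(4k+4)$. Thus
$$\sum_{j=1}^n\En_P[g_jy_j]\ge L\big(2^{-k}-2\cdot2^{-k-2}\big)=2^{-k-1}L\ge\kappa n .$$

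\paragraph{With one label hidden} The set $U$ is determined by the earlier patterns. By the chain rule, Lemma~\ref{lem:stable} and $L\le n/4$, we have $\sum_j\KL(P\,\|\,P^j)\le\kappa^2n/8$. Pinsker's inequality gives $|\En_P[g_jy_j]-\En_{P^j}[g_jy_j]|\le\sqrt{2\,\KL(P\,\|\,P^j)}$. By Jensen's inequality,
$$\frac1n\sum_j\En_{P^j}[g_jy_j]\ge\kappa-\sqrt{\kappa^2/4}=\frac\kappa2 .$$

\paragraph{Implementation} There are at most $(2n)^{k+1}$ patterns. Drawing $A$ and making one pass gives an unbiased $[0,1]$-valued estimate of $\Phi^j(\pi)-1/n$. This takes $\mathrm{poly}(n)$ time and does not read $y_j$. Put $u=\kappa/(100qn)$. Since $\Phi^j\ge1/n$, Hoeffding's inequality shows that $O(n^2u^{-2}k\log(n/\kappa))$ passes per pattern estimate all the $\Phi^j(\pi)$ within a factor $e^{\pm u}$, except with probability $\kappa/(100n)$.

When the estimates are this accurate, each probability in \eqref{eq:law} is correct within a factor $e^{\pm2qu}$. Each draw is therefore within total variation distance $2qu+\kappa/(100n)=3\kappa/(100n)$ of the exact one. Over $L\le n$ draws, the expectation of $g_jy_j$ changes by at most $0.06\,\kappa$. The average correlation remains at least $\kappa/4$, and the running time is $O_k(n^{k+O(1)})$.

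The last claim is the leave-one-out argument of \cite{HLW94}. When the test example is inserted at a uniform position $j$ among $n-1$ training examples, the resulting list is i.i.d., almost surely realizable, and independent of $j$. Conditioning on the list gives $\En[\hat y_jy_j]\ge\kappa/4$.
\end{proof}

\end{document}
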